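# Learning with End-Users in Distribution Grids: Recoverable Lines under Correlated Unmetered Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smart meters record voltage and power at the end-users of a distribution grid, while the other buses go unobserved. Existing guarantees for learning a grid from such data require the unmetered injections to vanish or to be uncorrelated with the metered ones. Shared load patterns violate this requirement, and so do ac line losses. This paper determines, line by line and up to a constant factor, what can be learned in a balanced radial grid without it. We assume that the metered injections have a nonsingular covariance. We also assume that a unit change at one end-user predicts, by least squares, at most $\beta$ units of unmetered injection in total, for a known $\beta\le 1/13$. Let $\theta$ be a line's share of the effective resistance between the two groups of terminals that it separates. Given exact second moments, a polynomial-time algorithm reports no false line, reports every line with $\theta>13\beta$, and estimates its impedance. This holds for linearized and exact ac power flows, at any grid size and depth. Conversely, in the linearized model, any internal line with $\theta\le0.96\beta$ in any grid can be concealed. For independent metered loads and a small worst-case voltage drop $\Delta$, we further show that ac losses contribute only $O(\Delta^2)$ to the threshold for a variant of $\theta$. Finite-sample bounds are given for sub-Gaussian data.

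## I. Introduction

Voltage control and state estimation in a distribution grid depend on knowing which lines are in service and what their impedances are. Utility records of both are often incomplete, and meters sit mostly at the customers. Park, Deka, Backhaus and Chertkov [1] showed that these meters can suffice. In a radial grid, covariances between end-user voltages and injections yield an additive distance, which determines the hidden buses, the lines and the impedances.

Their guarantee needs uncorrelated injections and linearized power flows. They leave correlated injections to future work, and they observe that under ac power flows their distance stays biased however many samples are taken. The two difficulties have a common cause. Line losses act as unmetered injections that move together with the metered ones, so the estimate attributes their effect on voltage to the network. We call this *confounding*, and we ask which lines can still be learned in its presence.

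### A. Prior Work

Learning from terminal nodes was studied in [2] with known candidate impedances, and in [1] without them, using recursive grouping [3]. Li et al. [4] allow correlation among the metered injections, but keep the hidden injections uncorrelated with them. The tutorial [5] states the same condition for partial smart meter data. Exact results based on Kron reduction [6], [7] use phasors and assume zero injection at hidden buses. Probing [8] avoids the problem by actively perturbing the injections. We know of no earlier guarantee for passive end-user voltage and power data with general correlation between metered and unmetered injections.

Several of our ingredients come from phylogenetics. Scoring a split by its weakest quartet is due to Buneman [9]. Edge-by-edge guarantees under uniform distance errors appear in [10]. The algorithms of [11], [12] use only short distances, with requirements that depend on depth. Averaging leaves with electrical weights goes back to [13], and averaging is used in [14] to remove a dependence on depth. Placing a budget on unobserved confounding is standard in sensitivity analysis [15].

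Our errors are systematic and grow with distance, and the tree that would supply the averaging weights is unknown. The new step is a bound on the error of *every* weighted average that can be computed from the data. A linear program can then search for the weights.

### B. Contribution

We measure confounding by one number $\beta^*$ and attach to each line $e$ a resistance share $\theta_e\in(0,1]$. For balanced radial grids with a nonsingular metered covariance, we prove the following.

1. Given a bound $\beta^*\le\beta\le1/13$ and exact second moments, Algorithm 1 reports only true lines, including all those with $\theta_e>13\beta$ (Theorem 1). It needs no candidate lines, no count of hidden buses and no phase angles. Theorem 2 treats finite samples.
2. In the linearized model this threshold is optimal within a factor $13.5$, for every internal line of every grid. The error in the estimate of $r_e+x_e$ is also optimal up to a constant (Theorem 3). Theorem 4 gives the corresponding results when only hidden buses carry unmetered injections.
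3. For ac power flows with independent metered loads and light loading, losses enter the threshold only at second order, for a variant of $\theta_e$ (Theorem 5).

**Table I: Guarantees for learning radial grids with hidden buses**

| Result | Data and model | Metered injections | Unmetered injections |
|---|---|---|---|
| [1] | Magnitudes and powers, linearized | Uncorrelated | Uncorrelated |
| [4] | Phasors, Ohm's law | Correlated | Uncorrelated with metered |
| [6], [7] | Phasors, Ohm's law | Correlated | Zero |
| Theorem 1 | Magnitudes and powers, linearized or exact ac | Correlated | Any with $\beta^*\le1/13$, losses included |

Section II sets up the model. Section III presents the algorithm and Section IV the converse. Section V treats non-linear power flows, Section VI gives examples, and Section VII concludes.

## II. Distribution Grid Topology and Power Flows

**Radial Topology:** The grid is a tree $\mathcal G=(\mathcal V,\mathcal E)$ rooted at the substation $0$. Its $n$ leaves form the set $\mathcal L$ of end-users. The buses in $\mathcal L_0=\mathcal L\cup\{0\}$ are *terminals* and the others are *hidden*. Let $\mathcal P_u$ be the set of lines between the root and bus $u$. For a line $e$, let $\mathcal D_e$ be the set of buses below it and $\mathcal L_e=\mathcal D_e\cap\mathcal L$. A line is *internal* if its lower end is hidden. If $w$ is a function on lines or buses, $w(X)$ is its sum over $X$.

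Line $e$ has impedance $z_e=r_e+ix_e$ with $r_e,x_e\ge0$, and *length* $\ell_e=r_e+x_e>0$. Regard each line as a resistor of value $\ell_e$, and let $\mathcal R(S,S')$ be the effective resistance between disjoint sets of buses. Define
$$\mathcal R_e=\mathcal R(\mathcal L_e,\mathcal L_0\setminus\mathcal L_e),\qquad \theta_e=\ell_e/\mathcal R_e .$$
Thus $\mathcal R_e$ is $\ell_e$ plus the resistances from the two ends of $e$ to the terminals on their own sides.

Section V uses a variant. Let $\mathcal N_e$ consist of the terminals outside $\mathcal L_e$ that lie at or below the upper end of $e$. Put $\mathcal R_e^\downarrow=\mathcal R(\mathcal L_e,\mathcal N_e)$ and $\theta_e^\downarrow=\ell_e/\mathcal R^\downarrow_e$.

**Power Flow Models:** We identify $\mathbb C$ with $\mathbb R^2$. End-user $b$ has a metered injection $s_b=(p_b,q_b)$, and $s_u=0$ at hidden buses. Every non-root bus also has an unmetered injection $h_u$. At an end-user this may represent theft or a metering error. Our model is
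$$v_j=\sum_{e\in\mathcal P_j}(r_eP_e+x_eQ_e),\qquad (P_e,Q_e)=\sum_{u\in\mathcal D_e}(s_u+h_u).\tag{1}$$
The data are snapshots of $(v_b,s_b)_{b\in\mathcal L}$, with the substation voltage fixed or measured. If $v_j$ is the voltage magnitude relative to the substation, (1) is the linear coupled power flow (LC-PF) model of [1].

Because $h$ is unrestricted, (1) also contains the exact ac model. The next lemma is a form of the DistFlow equations [16], with losses assigned to line ends as in [17].

**Lemma 1.** *Let $V_u$ and $J_e$ be the voltage and current phasors of an ac power flow. Let $h_u$ be the physical unmetered injection at $u$ minus $\frac12\sum_{e\ni u}z_e|J_e|^2$. Then (1) holds exactly with $v_j=(|V_j|^2-|V_0|^2)/2$.*

*Proof.* Let $e$ join $u$ to its parent $u'$, so that $V_u-V_{u'}=z_eJ_e$. Power balance over $\mathcal D_e$ gives
$$P_e+iQ_e=V_u\bar J_e-\tfrac12z_e|J_e|^2=\tfrac12(V_u+V_{u'})\bar J_e .$$
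Hence $r_eP_e+x_eQ_e=\frac12\mathrm{Re}\big[(V_u+V_{u'})\overline{(V_u-V_{u'})}\big]=v_u-v_{u'}$. ∎

### A. Assumptions on Topology and Injections

**Assumption 1.** Every hidden bus has at least two children.

Under this assumption, taken from [1], distinct lines have distinct sets $\mathcal L_e$. To *report* a line means to output $\mathcal L_e$. The reported sets determine the tree obtained by contracting all other lines.

**Assumption 2.** All injections have finite variance, and the covariance $\Sigma$ of $s=(s_b)_{b\in\mathcal L}$ is nonsingular.

**Definition 1.** Let $B_{ub}\in\mathbb R^{2\times2}$ be the block of $\mathrm{Cov}(h_u,s)\Sigma^{-1}$ that belongs to end-user $b$. The *confounding* is
$$\beta^*=\max_{b\in\mathcal L}\ \max_{\|\xi\|_\infty\le1}\ \sum_u\|B_{ub}\,\xi\|_\infty .$$

This is the total unmetered injection predicted by a unit change at one end-user when the others are held fixed. It is zero in the setting of [1]. It can be small even when all loads are strongly correlated (Section VI).

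## III. Topology and Impedance Learning Algorithm with Correlated Injections

Regress each end-user voltage on all metered injections. Let $(F^r_{jb},F^x_{jb})$ be block $b$ of $\mathrm{Cov}(v_j,s)\Sigma^{-1}$, and let $F^\ell=F^r+F^x$. Give each matrix a zero row and a zero column for the root. The algorithm receives estimates $\widehat F^w$, for $w\in\{\ell,r,x\}$, with entrywise error at most $\eta$.

The algorithm has parameters $0\le\alpha\le1/3$ and $0\le\beta\le1/13$. Only Section V uses $\alpha>0$. Set
$$\gamma=\frac{3\beta}{1-\alpha-\beta}\le\frac12 .$$
For a matrix $G$ and terminals $j,k$, write $G_b(j,k)=G_{jb}-G_{kb}$. For $a,b\in\mathcal L$, possibly equal, and $c\in\mathcal L_0$, define
$$D^G_{abc}(j,k)=\frac{\min\{G_a(j,k),G_b(j,k)\}}{1+\alpha}-\frac{\max\{G_c(j,k),0\}}{1-\alpha}.$$
Without confounding, a positive value shows that some line between $j$ and $k$ feeds $a$ and $b$ but not $c$.

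With confounding a single pair can mislead. We therefore average over a probability distribution $\kappa$ on pairs $(j,k)\in\mathcal L_0^2$, and subtract a multiple of
$$U^G(\kappa)=\max_{b\in\mathcal L}\mathbb E_\kappa|G_b(j,k)| .$$
The *index* of a triple, and of a nonempty set $S\subseteq\mathcal L$, is
$$I^w(a,b,c)=\max_\kappa\Big\{\mathbb E_\kappa D^{\widehat F^w}_{abc}-\gamma\,U^{\widehat F^\ell}(\kappa)\Big\}-6\eta,\tag{2}$$
$$I^w(S)=\min_{a,b\in S,\ c\in\mathcal L_0\setminus S}I^w(a,b,c).$$

> **Algorithm 1: Topology and impedance learning under confounding**
>
> **Input:** $\widehat F^\ell,\widehat F^r,\widehat F^x$ and $\alpha,\beta,\eta$.
>
> 1. Compute (2) for all triples and all $w\in\{\ell,r,x\}$.
> 2. For all $a,b\in\mathcal L$, form $S_{ab}=\{c\in\mathcal L: I^\ell(a,b,c)\le0\}$.
> 3. Report each nonempty $S=S_{ab}$ with $I^\ell(S)>0$ as a line, with resistance $I^r(S)$ and reactance $I^x(S)$.

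**Theorem 1.** *Suppose that (1) and Assumptions 1 and 2 hold, and that $\beta^*\le\beta\le1/13$. Run Algorithm 1 with $\alpha=0$. Then every reported set equals $\mathcal L_e$ for a true line $e$. For every line $e$ and each $w\in\{\ell,r,x\}$,*
$$w_e-13\beta\,\mathcal R_e-12\eta\ \le\ I^w(\mathcal L_e)\ \le\ w_e .$$
*Every line with $\ell_e>13\beta\mathcal R_e+12\eta$ is reported. For $\eta=0$, these are the lines with $\theta_e>13\beta$.*

### A. Sample and Computational Complexity

Each maximization in (2) is a linear program with $O(n^2)$ nonnegative variables and $n+1$ further constraints. There are $O(n^3)$ of them, and Steps 2 and 3 take $O(n^5)$ comparisons. The running time is therefore polynomial.

For the sample size, allow voltage meter noise that is uncorrelated with $s$, which leaves $F^w$ unchanged. Let $\varepsilon_j$ be the measured voltage at $j$ minus its best linear predictor from $s$.

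**Theorem 2.** *Take $N$ i.i.d. centered snapshots. Suppose that $\Sigma^{-1/2}s$ has sub-Gaussian norm at most $K$ and each $\varepsilon_j$ has sub-Gaussian norm at most $\sigma$. Put $\Gamma=\log(2n/\delta)$ and $\rho=\sigma/(\eta\sqrt{\lambda_{\min}(\Sigma)})$. With probability at least $1-\delta$, least squares has entrywise error at most $\eta$ provided*
$$N\ge C_K\big[(1+\rho)(n+\Gamma)+\rho^2\Gamma\big],$$
*where $C_K$ depends only on $K$. If each $\varepsilon_j$ is independent of $s$, the factor $1+\rho$ can be dropped.*

The proof is in Appendix A. For independent injections in the constant-depth setting of [1], $\rho^2=O(|\mathcal V|)$, and the last case gives the $O(|\mathcal V|\log(|\mathcal V|/\delta))$ bound found there.

### B. Proof of Theorem 1

The proof uses only the following property of the regression matrices.

**Definition 2.** A matrix $G$ with zero root column is an *$(\alpha,\beta)$-response* for line weights $w\ge0$ if $G=\bar G+E$, where
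$$\bar G_{jb}=\sum_{e\in\mathcal P_j\cap\mathcal P_b}g_{eb}w_e,\qquad E_{jb}=\sum_{e\in\mathcal P_j}\ell_e\epsilon_{eb}.$$
Here $|g_{eb}-1|\le\alpha$, and $|\epsilon_{eb}|\le m_b(\mathcal D_e)$ for some masses $m_b(u)\ge0$ with $m_b(\mathcal V)\le\beta$.

We will use a simple fact about rooted trees. A path $\mathcal P_b$ meets at most one of $\mathcal P_j\setminus\mathcal P_k$ and $\mathcal P_k\setminus\mathcal P_j$, and it meets it in a segment that starts at the top.

The first lemma concerns the term $\bar G$.

**Lemma 2.** *For all terminals $j,k$,*
$$D^{\bar G}_{abc}(j,k)\le w\big((\mathcal P_a\cap\mathcal P_b)\setminus\mathcal P_c\big).$$
*Now let $a,b,j\in\mathcal L_e$ and $c,k\notin\mathcal L_e$. If $\alpha=0$ or $k\in\mathcal N_e$, then $D^{\bar G}_{abc}(j,k)\ge\frac{1-\alpha}{1+\alpha}w_e$.*

*Proof.* Let $Y=\mathcal P_j\setminus\mathcal P_k$ and $y_a=w(Y\cap\mathcal P_a)$. The positive part of $\bar G_a(j,k)$ lies between $(1-\alpha)y_a$ and $(1+\alpha)y_a$. Hence $D^{\bar G}_{abc}\le\min\{y_a,y_b\}-y_c$. The segments $Y\cap\mathcal P_a$ and $Y\cap\mathcal P_b$ are nested, so $\min\{y_a,y_b\}=w(Y\cap\mathcal P_a\cap\mathcal P_b)$. This proves the upper bound.

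In the second case $e\in Y$. The segments of $a$ and $b$ contain $e$, while the segment of $c$ ends above $e$. Thus $\bar G_a(j,k),\bar G_b(j,k)\ge0$ and $\min\{y_a,y_b\}\ge y_c+w_e$, which settles $\alpha=0$. If $k\in\mathcal N_e$, then $e$ is the top line of $Y$. So $y_c=0$, and the bound follows for any $\alpha$. ∎

Let $\kappa(e)$ be the probability that $e$ lies on the path between $j$ and $k$, and define
$$W(\kappa)=\max_u\sum_{e\in\mathcal P_u}\ell_e\,\kappa(e).$$
This quantity depends on the unknown tree. The key lemma says that it controls the averaged error and can be read from the data.

**Lemma 3.** *For every $(\alpha,\beta)$-response, every $\kappa$ and every $b$,*
$$\mathbb E_\kappa|E_b(j,k)|\le\beta W(\kappa).$$
*If the weights are $w=\ell$, then $|U^G(\kappa)-W(\kappa)|\le(\alpha+\beta)W(\kappa)$.*

*Proof.* Exchanging the order of summation,
$$\mathbb E_\kappa|E_b(j,k)|\le\sum_e\ell_e\kappa(e)\,m_b(\mathcal D_e)=\sum_u m_b(u)\sum_{e\in\mathcal P_u}\ell_e\kappa(e)\le\beta W(\kappa).$$
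All terms of $\bar G_b(j,k)$ have the same sign. For $w=\ell$ this gives $\mathbb E_\kappa|\bar G_b(j,k)|=\sum_{e\in\mathcal P_b}g_{eb}\ell_e\kappa(e)$. The maximum defining $W$ is attained at a leaf, so $|U^{\bar G}-W|\le\alpha W$. The first claim gives $|U^G-U^{\bar G}|\le\beta W$. ∎

Electrical currents supply a distribution with small $W$.

**Lemma 4.** *For each line $e$, there is a $\kappa$ supported on $\mathcal L_e\times(\mathcal L_0\setminus\mathcal L_e)$ with $W(\kappa)\le2\mathcal R_e$. There is also one supported on $\mathcal L_e\times\mathcal N_e$ with $W(\kappa)\le\mathcal R^\downarrow_e$.*

*Proof.* Let $\mathcal N$ be either of the two target sets, and let $\mathcal R=\mathcal R(\mathcal L_e,\mathcal N)$. Hold $\mathcal L_e$ at potential $\mathcal R$ and $\mathcal N$ at potential $0$, so that a unit current crosses $e$. By the maximum principle, all potentials lie in $[0,\mathcal R]$. Hence the currents $\mu$ entering at $\mathcal L_e$ and $\nu$ leaving at $\mathcal N$ are probability vectors. Take $\kappa=\mu\otimes\nu$.

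For a line $f\ne e$, let $X_f$ be the side of $f$ that does not contain $e$. It meets at most one of $\mathcal L_e$ and $\mathcal N$. So both $\kappa(f)$ and the magnitude of the current on $f$ equal $\mu(X_f)+\nu(X_f)$. It follows that $\sum_{f\in\mathcal P_u}\ell_f\kappa(f)$ is the total variation of the potential along $\mathcal P_u$.

Current flows toward $e$ on the lines below $e$, and away from $e$ on all others. If $e\in\mathcal P_u$, the potential is therefore monotone along $\mathcal P_u$. Otherwise it is monotone on each of two pieces: the part of $\mathcal P_u$ above $e$, and the remainder. Each monotone piece contributes at most $\mathcal R$. When $\mathcal N=\mathcal N_e$, the lines above $e$ carry no current, so only one piece contributes. ∎

**Lemma 5.** *Suppose that $F^\ell$ and $F^w$ are $(\alpha,\beta)$-responses for $\ell$ and $w$. Then Algorithm 1 reports exactly the sets with $I^\ell(S)>0$, and each is of the form $\mathcal L_e$. Moreover $I^w(\mathcal L_e)\le w_e$, and*
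$$I^w(\mathcal L_e)\ge w_e-4\gamma\mathcal R_e-12\eta\quad\text{if }\alpha=0,\tag{3}$$
$$I^w(\mathcal L_e)\ge\tfrac{1-\alpha}{1+\alpha}w_e-2\gamma\mathcal R^\downarrow_e-12\eta .\tag{4}$$

*Proof.* Write $F^w=\bar G+E$. At each pair $(j,k)$,
$$\big|D^{F^w}_{abc}-D^{\bar G}_{abc}\big|\le\frac{|E_a|+|E_b|}{1+\alpha}+\frac{|E_c|}{1-\alpha}.$$
For $\alpha\le1/3$ we have $\frac2{1+\alpha}+\frac1{1-\alpha}\le3$. By Lemma 3, the right side has mean at most $3\beta W$. The same lemma and the definition of $\gamma$ give
$$3\beta W\le\gamma U^{F^\ell}\le2\gamma W-3\beta W .$$
Replacing $F$ by $\widehat F$ changes the objective in (2) by at most $4\eta/(1-\alpha^2)+2\gamma\eta\le6\eta$. Hence, for every $\kappa$,
$$\mathbb E_\kappa D^{\bar G}_{abc}-2\gamma W(\kappa)-12\eta\ \le\ \mathbb E_\kappa D^{\widehat F^w}_{abc}-\gamma U^{\widehat F^\ell}(\kappa)-6\eta\ \le\ \mathbb E_\kappa D^{\bar G}_{abc}.$$
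The left inequality, with Lemmas 2 and 4, gives (3) and (4). The right inequality, with Lemma 2, gives
$$I^w(a,b,c)\le w\big((\mathcal P_a\cap\mathcal P_b)\setminus\mathcal P_c\big).\tag{5}$$

Fix a nonempty $S\subseteq\mathcal L$, and choose $a,b\in S$ with the same lowest common ancestor as $S$. Then $\mathcal P_a\cap\mathcal P_b$ consists of the lines with $\mathcal L_e\supseteq S$, and these sets are nested. If any of them differs from $S$, choose $c\notin S$ in the smallest such set. Otherwise choose $c=0$.

Now $(\mathcal P_a\cap\mathcal P_b)\setminus\mathcal P_c$ is $\{e\}$ if $S=\mathcal L_e$, and is empty if there is no such line. By (5), $I^w(S)\le w_e$ in the first case and $I^w(S)\le0$ in the second. This applies in particular to $w=\ell$.

Finally, suppose that $I^\ell(S)>0$, and keep the same $a,b$. By (5), $I^\ell(a,b,c)\le0$ for every $c\in S$. The index is positive for every $c\notin S$. Thus $S=S_{ab}$, and $S$ is reported. ∎

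*Proof of Theorem 1.* Let $\xi=(1,1),(1,0),(0,1)$ for $w=\ell,r,x$ respectively. Regressing (1) on $s$ gives
$$F^w_{jb}=\sum_{e\in\mathcal P_j\cap\mathcal P_b}w_e+\sum_{e\in\mathcal P_j}(r_e,x_e)\cdot\sum_{u\in\mathcal D_e}B_{ub}\,\xi .$$
This is a $(0,\beta)$-response with $m_b(u)=\|B_{ub}\xi\|_\infty$. Apply Lemma 5, noting that $4\gamma=12\beta/(1-\beta)\le13\beta$. ∎

**Grids that violate Assumption 1:** Delete every branch that contains no end-user, and move its masses $m_b$ to the bus where it attaches. Merge lines in series, and move the mass of each removed bus to the lower end of the merged line. Both operations preserve Definition 2. Theorem 1 therefore applies to the reduced tree, with series impedances added.

## IV. Limits of Learning with End-Users

We now show that no method can do substantially better on any internal line. The results of this section concern the linearized model.

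**Theorem 3.** *Under Assumptions 1 and 2, let $e$ be an internal line and $0<\beta\le1$.*

*(a) Suppose that $\theta_e\le2\beta/(2+\beta)$. For any law of $s$, there are unmetered injections on $\mathcal G$, and on $\mathcal G$ with $e$ contracted, that both have confounding at most $\beta$ and give identical data.*

*(b) Take any injections on $\mathcal G$ with $\beta^*\le\beta/2$, and any $\lambda\ge0$ with $|\lambda-1|\ell_e\le\beta\mathcal R_e/7$. The grid with $z_e$ replaced by $\lambda z_e$ gives identical data for some unmetered injections with confounding at most $\beta$. In particular, $e$ can be contracted if $\theta_e\le\beta/7$.*

For $\beta\le1/13$, the threshold in (a) is at least $26\beta/27$. Thus a method that never reports false lines cannot guarantee any internal line with $\theta_e\le26\beta/27$, while Algorithm 1 guarantees all lines with $\theta_e>13\beta$. Part (b) shows that an error of order $\beta\mathcal R_e$ is unavoidable even when the true loads are uncorrelated, because the data cannot confirm that they are.

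*Proof.* Let $\mathcal G_\lambda$ have impedance $\lambda z_e$ on $e$, where $\lambda=0$ means contraction. Its effective resistance between $\mathcal L_e$ and the other terminals is $\mathcal R^{(\lambda)}=\mathcal R_e+(\lambda-1)\ell_e$. This is positive because $e$ is internal.

Start with injections $(s,h)$ on $\mathcal G_{\lambda_1}$, where $\lambda_1>0$, with confounding $\beta_1$. Apply the same injections to $\mathcal G_{\lambda_2}$. The voltages on $\mathcal L_e$ fall by
$$y=(\lambda_1-\lambda_2)(r_eP_e+x_eQ_e),$$
and the other end-user voltages do not change.

In the resistor network of $\mathcal G_{\lambda_2}$, hold $\mathcal L_e$ at potential $1$ and the other terminals at $0$. Let $\pi_b$ be the current injected at end-user $b$. Then $\sum_b|\pi_b|\le2/\mathcal R^{(\lambda_2)}$. Since $r_f+x_f=\ell_f$ on every line, the injections $(\pi_b,\pi_b)$ produce these same potentials in (1). Adding $y\,(\pi_b,\pi_b)$ to each $h_b$ therefore restores every end-user voltage in every snapshot.

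The regression coefficient of $y$ on one $s_b$, in a direction with $\|\xi\|_\infty\le1$, has modulus at most $|\lambda_1-\lambda_2|\ell_e(1+\beta_1)$. Merging two buses cannot increase the confounding. The new confounding is thus at most
$$\beta_1+\frac{2(1+\beta_1)\,|\lambda_1-\lambda_2|\,\ell_e}{\mathcal R^{(\lambda_2)}}.\tag{6}$$

For (a), start from $h=0$ and $\lambda_1=(1-\theta_e)/(2-\theta_e)$. For both $\lambda_2=1$ and $\lambda_2=0$, expression (6) equals $2\theta_e/(2-\theta_e)$, which is at most $\beta$.

For (b), take $\lambda_1=1$ and $\lambda_2=\lambda$. Then $\mathcal R^{(\lambda)}\ge6\mathcal R_e/7$, so (6) is at most $\beta/2+3\cdot\beta/6=\beta$. ∎

**Unmetered injections at hidden buses only:** The construction above places unmetered injections at end-users, which the model of [1] excludes. Excluding them changes the relevant resistance. For an internal line, let $\mathcal R^\circ_e$ be $\mathcal R_e$ computed with all lines into leaves shorted.

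**Theorem 4.** *Restrict the model to $h_b=0$ for all $b\in\mathcal L$. With a modified penalty in (2), Theorems 1 and 3 hold for internal lines with $\mathcal R_e^\circ$ in place of $\mathcal R_e$, $\ell_e/\mathcal R_e^\circ$ in place of $\theta_e$, and $15\beta$ in place of $13\beta$.*

The penalty and the proof are in Appendix B.

## V. Learning with Non-linear Power Flows

Theorem 1 treats losses as arbitrary confounding. However, the marginal losses caused by an end-user lie, to first order, on its own path to the substation. There they only rescale the voltage drops, and the parameter $\alpha$ absorbs this.

Let $\tilde s_u$ be the physical net injection at bus $u$, with $\tilde s_b=s_b$ at end-users.

**Assumption 3.** $V_0=1$ and $|\tilde s_u|\le s_u^{\max}$. With $C_e=s^{\max}(\mathcal D_e)$,
$$\max_u\sum_{e\in\mathcal P_u}|z_e|C_e\le\Delta\le0.1 .$$
The grid operates at the solution with $|V_u-1|\le1-\underline v$, where $\underline v=(1+\sqrt{1-4\Delta})/2$.

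Appendix C checks that this solution exists, is unique and is smooth in the injections.

**Assumption 4.** The $s_b$ are independent. At hidden buses $\tilde s_u=\Phi_u(s,\omega)$, with $\omega$ independent of $s$. On the product of the discs $|s_b|\le s_b^{\max}$, the map $\Phi$ is $C^1$ in $s$ and obeys the bounds of Assumption 3. Changing one $s_b$ by $d$ changes the hidden injections by at most $\beta_0|d|$ in total modulus.

Hidden loads that are independent of the metered ones have $\beta_0=0$. Let $\Sigma_b=\mathrm{Cov}(s_b)$ and $\mathbf 1=(1,1)^T$. Fix $\chi$ and define $t,A_1,A_2$ by
$$\chi\ge\max_b\sqrt{\mathrm{tr}\,\Sigma_b\cdot\mathbf 1^T\Sigma_b^{-1}\mathbf 1},\qquad t=\frac{\Delta}{\underline v^2},\qquad A_1=\frac{2t+2t^2}{1-2t-2t^2},\qquad A_2=\frac{2t^2(1+A_1)}{1-2t}.$$
As $\Delta\to0$, $A_1\sim2\Delta$ and $A_2\sim2\Delta^2$. If each $\Sigma_b$ is a multiple of the identity, one may take $\chi=2$.

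**Theorem 5.** *Consider exact ac power flows under Assumptions 1–4. Put*
$$\alpha=\chi A_1,\qquad\beta=\chi\big(A_2+(1+A_1)\beta_0\big),$$
*and suppose that $\alpha\le1/3$ and $\beta\le1/13$. Then Algorithm 1 reports only true lines, $I^\ell(\mathcal L_e)\le\ell_e$, and (4) holds for $w=\ell$. For $\eta=0$, it reports every line with*
$$\theta_e^\downarrow>2\gamma\,\frac{1+\alpha}{1-\alpha}=O\big(\chi(\Delta^2+\beta_0)\big).\tag{7}$$

The proof rests on the following estimate, proved in Appendix C. Write $f\preceq e$ if $f=e$ or $f$ lies below $e$.

**Lemma 6.** *Under Assumption 3, perturb the net injection at a single bus $b$ in direction $d$. Let $\phi_e$ be the modulus of the derivative of the loss $z_e|J_e|^2$. Then*
$$\sum_e\phi_e\le A_1|d|,\qquad\sum_{e\notin\mathcal P_b}\phi_e\le A_2|d| .$$

*Proof of Theorem 5.* By Lemma 5, it suffices to show that $F^\ell$ is an $(\alpha,\beta)$-response.

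Consider the perturbation in Lemma 6. By Lemma 1, the derivative of $r_eP_e+x_eQ_e$ is
$$\mathrm{Re}(\bar z_ed)\,1[e\in\mathcal P_b]$$
plus an error of modulus at most $\ell_e\sum_{f\preceq e}\phi_f$. For $e\in\mathcal P_b$, the error is at most $\ell_eA_1|d|$. For $e\notin\mathcal P_b$, it is at most $\ell_e\,m(\mathcal D_e)$, where $m$ puts mass $\phi_f$ at the lower end of each $f\notin\mathcal P_b$. The total mass is at most $A_2|d|$.

A change $d$ in $s_b$ also moves the hidden injections, in directions $\zeta_u$ with $\sum_u|\zeta_u|\le\beta_0|d|$. By Lemma 6 applied at $u$, the entire effect of $\zeta_u$ is covered by masses of total at most $(1+A_1)|\zeta_u|$. Altogether, at every operating point, the derivative of $r_eP_e+x_eQ_e$ has the form
$$\big(\mathrm{Re}(\bar z_ed)+\ell_eg'_e\big)1[e\in\mathcal P_b]+\ell_e\epsilon_e,\tag{8}$$
where $|g_e'|\le A_1|d|$, $|\epsilon_e|\le m(\mathcal D_e)$ and $m(\mathcal V)\le(A_2+(1+A_1)\beta_0)|d|$.

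Next we write the regression coefficient as an average of derivatives, in the spirit of [18]. Let $s_b'$ be an independent copy of $s_b$. Let $v_j'$ be the voltage when $s'_b$ replaces $s_b$, with $\omega$ and the other metered injections unchanged. Put $d=s_b-s_b'$ and $\psi=\frac12d^T\Sigma_b^{-1}\mathbf 1$. By independence, $\Sigma$ is block diagonal and
$$F^\ell_{jb}=\mathbb E[\psi\,(v_j-v_j')],\qquad\mathbb E[\psi d]=\mathbf 1,\qquad\mathbb E\big[|\psi||d|\big]\le\chi .$$
The last bound is the Cauchy–Schwarz inequality.

Integrate (8) along the segment from $s_b'$ to $s_b$, multiply by $\psi$, take expectations, and sum over $e\in\mathcal P_j$. The term $\mathrm{Re}(\bar z_ed)$ becomes $r_e+x_e=\ell_e$. The other terms obey the same bounds with $\chi$ in place of $|d|$. This is Definition 2. ∎

## VI. Examples

These examples are computed from the formulas above with $\eta=0$. No simulations are reported.

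**Strongly correlated loads:** Let $s_b=f+\zeta_b$ and $h_u=a_uf+\zeta_u'$, with all the vectors $f,\zeta_b,\zeta_u'$ uncorrelated. Suppose that $\mathrm{Cov}(f)=cI$ and $\mathrm{Cov}(\zeta_b)=I$. Then $B_{ub}=\frac{a_uc}{1+nc}I$, so
$$\beta^*\le\frac1n\sum_u|a_u|\qquad\text{for every }c.$$
The bound is the ratio of unmetered to metered common load, however strong the correlation.

**Grids of any depth:** Let all lengths lie in $[\ell_{\min},\ell_{\max}]$. The resistance from either end of a line to the terminals on its side is at most $\ell_{\max}$. This follows by induction, since a hidden bus sees at least two parallel branches, each of resistance at most $2\ell_{\max}$. Hence
$$\theta_e\ge\frac{\ell_{\min}}{\ell_{\min}+2\ell_{\max}},\qquad\theta^\downarrow_e\ge\frac{\ell_{\min}}{\ell_{\min}+3\ell_{\max}} .$$
With equal lengths, Theorem 1 recovers the whole topology whenever $\beta<1/39$. In a complete binary tree, the same argument with a single pair $(j,k)$ would need $\beta=O(1/\log n)$.

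**Short trunk lines:** Take a long feeder with trunk segments of length $\epsilon$ and one service line of length $1$ at each bus. Far from the ends, the one-sided resistance tends to the positive root of $y^2+\epsilon y=\epsilon$. So $\theta_e$ tends to $\sqrt{\epsilon/(\epsilon+4)}$. The shortest trunk segments that can be guaranteed therefore have length of order $\beta^2$.

**Exact ac power flows:** For $\chi=2$ and $\beta_0=0$, the threshold (7), rounded up, is as follows.

| $\Delta$ | 1% | 2% | 3% | 4% | 5% |
|---|---|---|---|---|---|
| Threshold on $\theta_e^\downarrow$ | 0.003 | 0.015 | 0.044 | 0.105 | 0.229 |

With equal lengths, $\theta_e^\downarrow\ge1/4$. Under these conditions Theorem 5 recovers the whole topology, at any size and depth, for a worst-case voltage drop of 5%.

## VII. Conclusion and Future Work

When unmetered injections are correlated with metered ones, the recoverability of a line in a balanced radial grid is governed by its share of an effective resistance. Linear programs find all lines whose share exceeds a constant multiple of the confounding bound, and they report no false line. In the linearized model, no method can guarantee an internal line whose share is below a smaller constant multiple.

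The bound $\beta$ must be supplied by the operator, since by Theorem 3 the data do not determine the confounding. We have not found the exact constant in the threshold, and we do not claim that the order $\Delta^2$ in Theorem 5 is optimal. Unbalanced feeders, voltage regulators and faster alternatives to the $O(n^3)$ linear programs are left for future work.

## References

[1] S. Park, D. Deka, S. Backhaus, M. Chertkov, "Learning with end-users in distribution grids: Topology and parameter estimation," arXiv:1803.04812.

[2] D. Deka, S. Backhaus, M. Chertkov, "Learning topology of distribution grids using only terminal node measurements," arXiv:1608.05031.

[3] M. J. Choi, V. Tan, A. Anandkumar, A. Willsky, "Learning latent tree graphical models," *J. Mach. Learn. Res.*, 2011.

[4] H. Li, Y. Weng, Y. Liao, B. Keel, K. E. Brown, "Robust hidden topology identification in distribution systems," arXiv:1902.01365.

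[5] D. Deka, V. Kekatos, G. Cavraro, "Learning distribution grid topologies: A tutorial," arXiv:2206.10837.

[6] Y. Yuan, S. Low, O. Ardakanian, C. Tomlin, "Inverse power flow problem," arXiv:1610.06631.

[7] S. Low, "Reverse Kron reduction of multi-phase radial network," arXiv:2403.17391.

[8] G. Cavraro, V. Kekatos, "Graph algorithms for topology identification using power grid probing," *IEEE Control Syst. Lett.*, 2018.

[9] P. Buneman, "The recovery of trees from measures of dissimilarity," in *Mathematics in the Archaeological and Historical Sciences*, 1971.

[10] K. Atteson, "The performance of neighbor-joining methods of phylogenetic reconstruction," *Algorithmica*, 1999.

[11] E. Mossel, "Distorted metrics on trees and phylogenetic forests," *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 2007.

[12] C. Daskalakis, E. Mossel, S. Roch, "Phylogenies without branch bounds: Contracting the short, pruning the deep," *SIAM J. Discrete Math.*, 2011.

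[13] W. Evans, C. Kenyon, Y. Peres, L. Schulman, "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.*, 2000.

[14] S. Roch, "Toward extracting all phylogenetic information from matrices of evolutionary distances," *Science*, 2010.

[15] P. Rosenbaum, *Observational Studies*, 2nd ed., Springer, 2002.

[16] M. Baran, F. Wu, "Optimal sizing of capacitors placed on a radial distribution system," *IEEE Trans. Power Del.*, 1989.

[17] F. Li, R. Bo, "DCOPF-based LMP simulation: Algorithm, comparison with ACOPF, and sensitivity," *IEEE Trans. Power Syst.*, 2007.

[18] S. Yitzhaki, "On using linear regressions in welfare economics," *J. Bus. Econ. Stat.*, 1996.

[19] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[20] S. Bolognani, S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Syst.*, 2016.

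## Appendix

### A. Proof of Theorem 2

Constants $C$ depend only on $K$. We use three bounds from [19] (Remark 5.40 and Propositions 5.16 and 5.10). Each holds with probability at least $1-2e^{-y}$.

1. For $N\ge d+y$ i.i.d. isotropic vectors in $\mathbb R^d$ of sub-Gaussian norm at most $K$, the sample second moment matrix is within $C\sqrt{(d+y)/N}$ of $I$ in operator norm.
2. The mean of $N\ge y$ i.i.d. centered variables of sub-exponential norm at most $K'$ has modulus at most $CK'\sqrt{y/N}$.
3. A linear combination, with coefficient vector $a$, of independent centered variables of sub-Gaussian norm at most $\sigma$ has modulus at most $C\sigma\|a\|_2\sqrt y$.

Put $X=\Sigma^{-1/2}s$. Let $H$ and $g_j$ be the sample means of $XX^T$ and $X\varepsilon_j$. The error in each of the $3n^2$ entries has the form $u^TH^{-1}g_j$, where $u$ is deterministic and $\|u\|_2^2\le2/\lambda_{\min}(\Sigma)$.

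Every unit projection of $X\varepsilon_j$ is centered and has sub-exponential norm at most $2K\sigma$. Apply bound 2 to the directions $u$, and to a $1/2$-net of the unit sphere with at most $5^{2n}$ points. Together with bound 1, this gives, with probability at least $1-\delta$ and for all entries,
$$|u^Tg_j|\le C\sigma\|u\|_2\sqrt{\Gamma/N},\qquad\|g_j\|_2\le C\sigma\sqrt{\tfrac{n+\Gamma}N},\qquad\|H-I\|\le C\sqrt{\tfrac{n+\Gamma}N}\le\tfrac12 .$$
Writing $H^{-1}=I+(H^{-1}-I)$, the error is at most
$$C\sigma\|u\|_2\Big(\sqrt{\Gamma/N}+\frac{n+\Gamma}N\Big).$$
This is at most $\eta$ for the stated $N$.

If $\varepsilon_j$ is independent of $s$, condition on the samples of $X$. The error is then a linear combination of the samples of $\varepsilon_j$. Its coefficient vector has squared norm $u^TH^{-1}u/N\le2\|u\|_2^2/N$. Bound 3 gives the same estimate without the second term. ∎

### B. Proof of Theorem 4

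Take $\alpha=0$. In (2), replace $\gamma$ by $\gamma^\circ=3\beta/(1-2\beta)\le1/2$ and $U^G$ by
$$U^G_\circ(\kappa)=\max_{a\ne b}\ \mathbb E_\kappa\big|\mathrm{med}\{G_a(j,k),G_b(j,k),0\}\big| .$$
The maximization is still a linear program of polynomial size. Let $W^\circ$ be $W$ with the maximum taken over non-leaf buses only. The masses $m_b$ now vanish on leaves, so the proof of Lemma 3 gives $\mathbb E_\kappa|E_b|\le\beta W^\circ$.

For $w=\ell$, the modulus of $\mathrm{med}\{\bar G_a(j,k),\bar G_b(j,k),0\}$ is the length of the part of $\mathcal P_a\cap\mathcal P_b$ that lies between $j$ and $k$. By Assumption 1, the nonempty paths $\mathcal P_a\cap\mathcal P_b$ with $a\ne b$ are exactly the paths $\mathcal P_u$ to hidden buses. Hence $U_\circ^{\bar G}=W^\circ$. The median is 1-Lipschitz in the maximum norm, so
$$|U_\circ^{F^\ell}-W^\circ|\le2\beta W^\circ,\qquad|U_\circ^{\widehat F^\ell}-U_\circ^{F^\ell}|\le2\eta .$$

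Apply the proof of Lemma 4 to the network with the lines into leaves shorted. Assign the current at each non-root parent of end-users to one of those end-users. This gives $W^\circ(\kappa)\le2\mathcal R^\circ_e$. The proof of Lemma 5 now goes through with $W^\circ$ and $\gamma^\circ$, and $4\gamma^\circ\le15\beta$ for $\beta\le1/13$.

For the converse, impose the potentials $1$ and $0$ in the proof of Theorem 3 at the parents of the end-users, keeping the root at $0$. The currents $\pi$ are then injected at hidden buses. No added current flows into a leaf, so each end-user takes the potential of its parent. Thus (6) holds with $\mathcal R^\circ_e+(\lambda_2-1)\ell_e$ as denominator. This is positive under the hypotheses of (a) and (b), and the rest of the proof is unchanged. ∎

### C. Proof of Lemma 6

We first check the operating point by a contraction argument, as in [20]. Let $Z_{uu'}=z(\mathcal P_u\cap\mathcal P_{u'})$. The power flow equations read
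$$V_u=1+\sum_{u'}Z_{uu'}\,\overline{\tilde s_{u'}/V_{u'}},\qquad\text{with}\quad\sum_{u'}|Z_{uu'}|\,s^{\max}_{u'}\le\Delta=\underline v(1-\underline v).$$
The right side maps the set $\{|V_u-1|\le1-\underline v\text{ for all }u\}$ into itself, with Lipschitz constant $t<1$ in the maximum norm. So this set contains exactly one solution. It is smooth in the injections by the implicit function theorem. It satisfies $|V_u|\ge\underline v$ and $|J_e|\le C_e/\underline v$.

Let a dot denote the derivative under the perturbation, and put
$$T_e=|d|\,1[e\in\mathcal P_b]+\sum_{f\preceq e}\phi_f,\qquad T=|d|+\sum_f\phi_f .$$
Let $u$ be the lower end of $e$ and $S_e=V_u\bar J_e$. Power balance gives $|\dot S_e|\le T_e$, and Lemma 1 gives $|\dot v_u|\le\sum_{f\succeq e}|z_f|T_f$. Differentiating the loss $z_e|S_e|^2/|V_u|^2$ yields
$$\phi_e\le\frac{2|z_e|C_e}{\underline v^2}\,T_e+\frac{2|z_e|C_e^2}{\underline v^4}\sum_{f\succeq e}|z_f|T_f .\tag{9}$$

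Exchanging sums and using the definition of $\Delta$,
$$\sum_e|z_e|C_eT_e\le\Delta T,\qquad\sum_{e\preceq f}|z_e|C_e^2\le\Delta C_f .$$
So the first terms of (9) sum to at most $2tT$. The second terms sum to at most $2\underline v^{-4}\sum_f|z_f|T_f\,\Delta C_f\le2t^2T$. Thus $T-|d|\le(2t+2t^2)T$. This gives $T\le(1+A_1)|d|$, which is the first claim.

Let $T'=\sum_{e\notin\mathcal P_b}\phi_e$. If $e\notin\mathcal P_b$, then no line below $e$ is in $\mathcal P_b$, so $T_e$ involves only terms of $T'$. Hence $\sum_{e\notin\mathcal P_b}|z_e|C_eT_e\le\Delta T'$. Summing (9) over $e\notin\mathcal P_b$ gives $T'\le2tT'+2t^2T$, and therefore $T'\le A_2|d|$. ∎
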